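# A Short Proof of Bandemer's Inner Bound for Three-Pair Interference Channels with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Bandemer's inner bound for finite-alphabet three-pair interference channels in which noise acts on the combined interference and the combining functions are injective in each argument. Random bin indices of the senders' signals are made part of the time-sharing variable, and every receiver treats interference as noise over long blocks.

The resulting rate is at least a difference of two entropies, and one elementary lemma evaluates both. No rate splitting, covering lemma, or case analysis of decoding errors is needed.

## I. Introduction

With three user pairs, each receiver of an interference channel faces two interferers, and each sender disturbs two receivers. Bandemer [1] gave an inner bound that accounts for both effects and extends the Han–Kobayashi bound. In this paper, we reprove his theorem using point-to-point codes and an entropy calculation.

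The channel is memoryless and all alphabets are finite. Sender $l$ transmits $X_l$, which reaches receiver $m$ as $X_{lm}=g_{lm}(X_l)$, for $l,m\in\{1,2,3\}$. At the first receiver,
$$S_1=h_1(X_{21},X_{31}),\qquad S_1'\sim p(s_1'|s_1),\qquad Y_1=f_1(X_{11},S_1'),$$
where $h_1$ and $f_1$ are injective in each argument. The other receivers are described by shifting the indices cyclically. Receiver $l$ must recover an independent message of rate $R_l$ from sender $l$. The capacity region is the closure of the set of rate triples attainable with vanishing average error probability. It is convex by time sharing, and we call its subsets achievable.

The proof in [1] continues the work of Bandemer and El Gamal on the noiseless channel [2], [3], [4]. It splits each message into four parts, combines Marton and superposition coding, and decodes non-uniquely. Each receiver has 45 types of error event, and each type is bounded in up to nine ways. One case is worked out in [1], with the supporting analysis taken from [5]. The more basic bound of [2] was later rederived by unique decoding [6] and from a general coding theorem for networks [7]. For superposition ensembles without Marton coding, non-unique decoding was shown to be optimal in [8].

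Our proof combines three known ideas.

- Treating interference as noise over long blocks loses nothing if the input distributions are chosen well. This is Ahlswede's multi-letter formula [9].
- Binning nested i.i.d. sequences can replace superposition and Marton codebooks. We take this from Yassaee, Aref, and Gohari [10]. Muramatsu [11] used related hash-based codes to attain the Han–Kobayashi region without rate splitting. These are the closest earlier coding schemes.
- The joint entropy of random bin indices is a minimum over subsets. This is a form of Matúš's convolution theorem [12, Theorem 2], which Matúš and Csirmaz [13] combine with conditioning, as we do.

The contribution here is to observe that, with these ideas combined, all the decoding conditions of [1] reduce to a comparison of two minima. We prove each of the ingredients in the form that we need.

## II. Achievable rate region

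Fix a pmf $p=p(q)\prod_{l=1}^3p(u_l,x_l|q)$ on finite alphabets. Consider tuples of 18 nonnegative rates, namely $R_{l0}$, $R_{ll}$, $R_{lm}$, and $\tilde R_{lm}$ for distinct $l,m\in\{1,2,3\}$. Write
$$I_1=I(X_{12};X_{13}|U_1,Q),\qquad e_{12}=\tilde R_{12}-R_{12},\qquad e_{13}=\tilde R_{13}-R_{13}.$$
A tuple belongs to $\mathscr R_1(p)$ if
$$e_{12}+e_{13}\ge I_1,\tag{1}$$
$$e_{12}+e_{13}/2\le I_1,\qquad e_{12}/2+e_{13}\le I_1,\qquad e_{12},e_{13}\ge0,\tag{2}$$
and if, for all $i\in\{1,\dots,5\}$ and $j,k\in\{1,2,3\}$, there are $j'\le j$ and $k'\le k$ such that
$$
\begin{aligned}
&r_{1i}+(\beta_{j'}-\beta_j)+(\gamma_{k'}-\gamma_k)+I(S_1;S_1'|c_{21j'},c_{31k'},Q)\\
&\qquad\le I(X_1,X_2,X_3;Y_1|c_{1i},c_{21j},c_{31k},Q)+t_{1i}.
\end{aligned}\tag{3}
$$
The symbols are defined in Tables I and II.

**Table I.** Terms for sender 1.

| $i$ | $r_{1i}$ | $c_{1i}$ | $t_{1i}$ |
|---|---|---|---|
| 1 | $R_{11}$ | $U_1,X_{12},X_{13}$ | $0$ |
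| 2 | $\tilde R_{12}+R_{11}$ | $U_1,X_{13}$ | $I_1$ |
| 3 | $\tilde R_{13}+R_{11}$ | $U_1,X_{12}$ | $I_1$ |
| 4 | $\tilde R_{12}+\tilde R_{13}+R_{11}$ | $U_1$ | $I_1$ |
| 5 | $R_{10}+\tilde R_{12}+\tilde R_{13}+R_{11}$ | $\emptyset$ | $I_1$ |

**Table II.** Terms for senders 2 and 3.

| $j$ or $k$ | $c_{21j}$ | $\beta_j$ | $c_{31k}$ | $\gamma_k$ |
|---|---|---|---|---|
| 1 | $X_2$ | $R_{20}+\tilde R_{21}$ | $X_3$ | $R_{30}+\tilde R_{31}$ |
| 2 | $U_2$ | $R_{20}$ | $U_3$ | $R_{30}$ |
| 3 | $\emptyset$ | $0$ | $\emptyset$ | $0$ |

This is the region of [1] with the primed indices renumbered. Our $j'$ is numbered $j+1-j'$ there, and $\beta_{j'}-\beta_j$ is the corresponding interference rate. The same holds for $k'$.

Shifting the user indices cyclically gives $\mathscr R_2(p)$ and $\mathscr R_3(p)$. Let $\mathrm{FM}$ be the linear map that sends a tuple to $(R_1,R_2,R_3)$, where $R_l=\sum_{m=0}^3R_{lm}$.

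**Theorem 1** (Bandemer [1]). For the channel of Section I, the region
$$\mathscr R=\mathrm{FM}\Bigl\{\operatorname{conv}\bigcup_p\bigl(\mathscr R_1(p)\cap\mathscr R_2(p)\cap\mathscr R_3(p)\bigr)\Bigr\}$$
is achievable.

Since $\mathrm{FM}$ is linear and the capacity region is convex, it suffices to treat one pmf $p$ and one tuple in $\mathscr R_1(p)\cap\mathscr R_2(p)\cap\mathscr R_3(p)$. Both are fixed from now on. Logarithms have base 2.

### A. Coding scheme

*Time-sharing variable:* We use nine labels $a$, namely $l0$ and $lm$ for distinct $l,m\in\{1,2,3\}$. Define variables $V_a$ and binning rates $b_a$ by
$$
\begin{aligned}
V_{l0}&=(U_l,D_{l0}), & b_{l0}&=H(V_{l0}|Q)-R_{l0},\\
V_{lm}&=(V_{l0},X_{lm},D_{lm}),\qquad & b_{lm}&=H(V_{lm}|V_{l0},Q)-\tilde R_{lm}.
\end{aligned}\tag{4}
$$
The $D_a$ are strings of fair bits, independent of each other and of $Q$, the $U_l$, and all channel variables. They serve only as padding, and are taken long enough that every $b_a\ge0$.

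Take $n$ i.i.d. copies of all these variables, including the channel outputs. Independently of them and of each other, draw maps $\Phi_a:\mathcal V_a^n\to\{0,1\}^{\lceil nb_a\rceil}$ uniformly at random. Let $F_a=\Phi_a(V_a^n)$ be the bin indices, and set
$$T=(Q^n,\Phi,F),$$
where $\Phi$ and $F$ collect the nine maps and the nine indices.

Given $(Q^n,\Phi)$, the three senders' sequences are independent, and each $F_a$ is a function of one sender's sequences. Hence *the senders remain independent when we condition further on any collection of bin indices*. In particular, $X_1^n,X_2^n,X_3^n$ are independent given $T$.

*Codebook generation:* The code occupies $N$ blocks of $n$ channel uses. Draw $T_1,\dots,T_N$ i.i.d. with the distribution of $T$, and reveal them to all terminals as part of the code. For each message of sender $l$, draw a codeword whose block $\nu$ has distribution $p(x_l^n|T_\nu)$. These draws are conditionally independent.

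*Encoding:* Each sender transmits the codeword of its message.

*Decoding:* Let $J_l=I(X_l^n;Y_l^n|T)$ and $\varepsilon>0$. On receiving blocks $\mathbf y_1,\dots,\mathbf y_N$, receiver $l$ looks for the unique message whose codeword $(\mathbf x_1,\dots,\mathbf x_N)$ satisfies
$$\prod_{\nu=1}^N\frac{p(\mathbf x_\nu|\mathbf y_\nu,T_\nu)}{p(\mathbf x_\nu|T_\nu)}>2^{N(J_l-\varepsilon)}.$$

*Analysis of error probability:* This is Shannon's point-to-point argument. Because the senders are independent given $T$, the time-sharing symbols, transmitted blocks, and received blocks form $N$ i.i.d. copies of $(T,X_l^n,Y_l^n)$. By the law of large numbers, the transmitted codeword passes the test with probability tending to one as $N\to\infty$. For any other codeword the product has mean at most one, so that codeword passes with probability at most $2^{-N(J_l-\varepsilon)}$.

By the union bound, $(J_1,J_2,J_3)/n$ and all smaller nonnegative triples lie in the capacity region, for every $n$. Since that region is closed, Theorem 1 follows from
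$$\liminf_{n\to\infty}\frac1nI(X_l^n;Y_l^n|T)\ge R_l,\qquad l=1,2,3,\tag{5}$$
which is proved in the appendix.

### B. Discussion

*1) Saturation.* Conditioning on bin indices thins the i.i.d. distribution, and the rates $R_{l0}$ and $\tilde R_{lm}$ in (4) control how much entropy remains in each layer. The entropy of the output is then a minimum over choices of layers, and so is the entropy of the noisy interference. The quantifier "for all $i,j,k$" in (3) bounds the first minimum from below. The quantifier "there are $j',k'$" bounds the second from above. A two-term entropy formula of this kind appears in [8, Lemma 1], where it is used for a converse.

*2) Comparison with other binning proofs.* The arguments of [10], [11] approximate the distribution of the bin indices and then recover the binned sequences by Slepian–Wolf decoding. Neither step occurs here. Moreover, Lemma 1 below holds at all nonnegative binning rates, so boundary points and degenerate pmfs need no separate treatment.

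*3) Unused conditions.* The proof never uses (2). Those conditions belong to the construction of the Marton codebook [4], and Theorem 1 remains true when they are deleted for all three senders. We do not claim that this enlarges $\mathscr R$.

*4) Gaussian noise.* The proof also covers finite input alphabets with $Y_l=X_{ll}+S_l'$, where $S_l'$ is $S_l$ plus independent Gaussian noise. Neither the decoder nor Lemma 1 requires discrete outputs, and one reads the entropies of $Y_l$ and $S_l'$ as differential entropies.

## References

[1] B. Bandemer, "An achievable rate region for three-pair interference channels with noise," arXiv:1205.4781, 2012.

[2] B. Bandemer and A. El Gamal, "Interference decoding for deterministic channels," arXiv:1001.4588, 2010.

[3] B. Bandemer and A. El Gamal, "An achievable rate region for the 3-user-pair deterministic interference channel," in *Proc. Allerton Conf.*, 2011.

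[4] B. Bandemer and A. El Gamal, "Communication with disturbance constraints," arXiv:1103.0996, 2011.

[5] B. Bandemer, *Coding Schemes for Deterministic Interference Channels*, Ph.D. thesis, Stanford University, 2011.

[6] S. Saeedi Bidokhti and V. M. Prabhakaran, "Is non-unique decoding necessary?" arXiv:1312.4378, 2013.

[7] S.-H. Lee and S.-Y. Chung, "A unified approach for network information theory," arXiv:1401.6023, 2014.

[8] B. Bandemer, A. El Gamal, and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," arXiv:1210.4596, 2012.

[9] R. Ahlswede, "Multi-way communication channels," in *Proc. 2nd Int. Symp. Inf. Theory*, Tsahkadsor, 1971.

[10] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," arXiv:1203.0730, 2012.

[11] J. Muramatsu, "On the achievability of interference channel coding," arXiv:2201.10756, 2022.

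[12] F. Matúš, "Two constructions on limits of entropy functions," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, 2007.

[13] F. Matúš and L. Csirmaz, "Entropy region and convolution," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, 2016.

[14] C. H. Bennett, G. Brassard, C. Crépeau, and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, no. 6, 1995.

## Appendix: Rate analysis

For a set $A$ of labels, write $V_A=(V_a)_{a\in A}$, $F_A=(F_a)_{a\in A}$, and $b(A)=\sum_{a\in A}b_a$. The following lemma is proved by the collision argument familiar from privacy amplification [14].

**Lemma 1.** Let $B$ be a set of labels, and let $(Z^n,V_B^n)$ consist of $n$ i.i.d. copies of $(Z,V_B)$, independent of $\Phi$. Then
$$\lim_{n\to\infty}\frac1nH(F_B|Z^n,\Phi)=\min_{A\subseteq B}\bigl\{H(V_A|Z)+b(B\setminus A)\bigr\}.$$

*Proof.* Given $\Phi$, the indices $F_A$ are a function of $V_A^n$, and the remaining indices have at most $nb(B\setminus A)+|B|$ bits. This gives the upper bound.

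For the lower bound, draw a second sample $\hat V_B^n$ from $p(v_B^n|Z^n)$, conditionally independent of $(V_B^n,\Phi)$ given $Z^n$. Let $\hat F_B$ be its bin indices. Then
$$H(F_B|Z^n,\Phi)=\mathrm E[-\log\pi],\qquad\text{where}\quad \pi=\mathrm P\{\hat F_B=F_B\mid V_B^n,Z^n,\Phi\}.$$
If $A$ is the exact set of labels on which the two samples agree, then all their bin indices agree with probability at most $2^{-nb(B\setminus A)}$ over the choice of $\Phi$. Therefore
$$\mathrm E[\pi\mid V_B^n,Z^n]\le\sum_{A\subseteq B}p(V_A^n|Z^n)\,2^{-nb(B\setminus A)}.$$
The sum is at most $2^{|B|}$ times its largest term, so Jensen's inequality gives
$$\frac1nH(F_B|Z^n,\Phi)\ge\mathrm E\min_{A\subseteq B}\Bigl\{-\frac1n\log p(V_A^n|Z^n)+b(B\setminus A)\Bigr\}-\frac{|B|}n.$$
By the law of large numbers, $-\frac1n\log p(V_A^n|Z^n)\to H(V_A|Z)$ in $L^1$ for each of the finitely many sets $A$. The lower bound follows. ∎

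We now prove (5). By symmetry, take $l=1$.

*Step 1: Reduction to two entropies.* Let $B=\{10,12,13,20,21,30,31\}$ and $T'=(Q^n,\Phi,F_B)$. The senders are independent given $T'$, so $X_1^n$ is conditionally independent of the omitted indices $F_{23},F_{32}$. Also, $Y_1^n$ is a function of $X_1^n$ and $S_1'^{\,n}$. Hence
$$
\begin{aligned}
I(X_1^n;Y_1^n|T)&=I(X_1^n;Y_1^n,F_{23},F_{32}|T')\\
&\ge I(X_1^n;Y_1^n|T')\\
&\ge H(Y_1^n|T')-H(S_1'^{\,n}|T').
\end{aligned}\tag{6}
$$

*Step 2: Evaluation of the entropies.* Let $W$ be either $Y_1$ or $S_1'$. By the chain rule,
$$H(W^n|T')=nH(W|Q)+H(F_B|W^n,Q^n,\Phi)-H(F_B|Q^n,\Phi).$$
Apply Lemma 1 with $Z=(W,Q)$ and with $Z=Q$. Writing $\rho(A)=H(V_A|Q)-b(A)$, we obtain
$$\lim_{n\to\infty}\frac1nH(W^n|T')=\min_{A\subseteq B}\bigl\{\rho(A)+H(W|V_A,Q)\bigr\}-\min_{A\subseteq B}\rho(A).\tag{7}$$

Since $V_{lm}$ contains $V_{l0}$ and $b_{l0}\ge0$, adding $l0$ to a set that contains $lm$ cannot increase either expression being minimized. We may thus restrict both minima to sets $A=A_{1i}\cup A_{2j}\cup A_{3k}$ built from Table III.

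**Table III.** The sets that matter in (7).

| $i$, $j$, or $k$ | $A_{1i}$ | $\alpha_i$ | $A_{2j}$ | $A_{3k}$ |
|---|---|---|---|---|
| 1 | $\{10,12,13\}$ | $R_{10}+\tilde R_{12}+\tilde R_{13}-I_1$ | $\{20,21\}$ | $\{30,31\}$ |
| 2 | $\{10,13\}$ | $R_{10}+\tilde R_{13}$ | $\{20\}$ | $\{30\}$ |
| 3 | $\{10,12\}$ | $R_{10}+\tilde R_{12}$ | $\emptyset$ | $\emptyset$ |
| 4 | $\{10\}$ | $R_{10}$ | | |
| 5 | $\emptyset$ | $0$ | | |

From (4) and $I(V_{12};V_{13}|V_{10},Q)=I_1$, we read off $\rho(A_{1i})=\alpha_i$, $\rho(A_{2j})=\beta_j$, and $\rho(A_{3k})=\gamma_k$. The senders are independent given $Q$, so $\rho(A)=\alpha_i+\beta_j+\gamma_k$. All these numbers are nonnegative, where for $\alpha_1$ we use (1). As $\rho(\emptyset)=0$, the second minimum in (7) is zero.

Next, $H(W|V_A,Q)=H(W|c_{1i},c_{21j},c_{31k},Q)$. Indeed, the independent padding can be dropped. Furthermore, $(U_2,X_2)$ is independent of $(U_1,X_1,U_3,X_3,W)$ given $(X_{21},Q)$, so conditioning on $(U_2,X_{21})$ has the same effect as conditioning on $X_2$. The same holds for sender 3. Thus (7) becomes
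$$\lim_{n\to\infty}\frac1nH(W^n|T')=\min_{i,j,k}G_{ijk}(W),\tag{8}$$
where
$$G_{ijk}(W)=\alpha_i+\beta_j+\gamma_k+H(W|c_{1i},c_{21j},c_{31k},Q).$$

*Step 3: Comparison of the minima.* Tables I and III and condition (1) give, for every $i$,
$$\alpha_i+r_{1i}-t_{1i}=R_{10}+R_{11}+\tilde R_{12}+\tilde R_{13}-I_1\ge R_1.\tag{9}$$
Since $S_1'$ is generated from $S_1$ alone and $f_1$ is injective in its second argument, the two mutual informations in (3) equal
$$H(S_1'|c_{21j'},c_{31k'},Q)-H(S_1'|S_1)\quad\text{and}\quad H(Y_1|c_{1i},c_{21j},c_{31k},Q)-H(S_1'|S_1).$$
Add $\alpha_i+\beta_j+\gamma_k-t_{1i}+H(S_1'|S_1)$ to both sides of (3) and use (9). For all $i,j,k$, there are then $j',k'$ with
$$R_1+G_{5j'k'}(S_1')\le G_{ijk}(Y_1).$$
Consequently,
$$R_1\le\min_{i,j,k}G_{ijk}(Y_1)-\min_{i,j,k}G_{ijk}(S_1').$$
Together with (6) and (8), this proves (5), and hence Theorem 1. ∎
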